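# Global consistency of ratio matching takes $n^{(1/2+o(1))n^2}$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratio matching estimates a non-normalized model of binary data by minimizing a non-convex objective function. It is consistent provided that the global minimum is found, and simulations have suggested that this proviso is unnecessary for the fully visible Boltzmann machine. Here we determine the sample size from which this is true. First, for large enough samples the objective is shown to have a single stationary point, which gradient descent reaches from every initial point. Second, spurious local minima are shown to exist with high probability over a range of sample sizes that extends far beyond the number of states, even if the data are fair coin flips. For $n$ variables and bounded parameters the two bounds match, and the critical sample size is $n^{(1/2+o(1))n^2}$. The same holds for every fractional power of the weight that distinguishes ratio matching from pseudo-likelihood.

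*Key words:* Ratio matching, non-normalized models, Boltzmann machine, local minima, ill-conditioned binary matrices

## 1 Introduction

A model for a binary vector $\mathbf{x}\in\{-1,+1\}^n$ is often specified without its normalization constant, which is a sum of $2^n$ terms. The standard example is the fully visible Boltzmann machine [1], whose probabilities are proportional to

$$Q(\mathbf{x};\boldsymbol\theta)=\exp\left(\tfrac12\mathbf{x}^T\mathbf{M}\mathbf{x}+\mathbf{b}^T\mathbf{x}\right).\tag{1}$$

The matrix $\mathbf M$ is symmetric with zero diagonal, and $\boldsymbol\theta$ collects the $d=n(n+1)/2$ free entries of $\mathbf M$ and $\mathbf b$.

Hyvärinen [2] introduced ratio matching as a binary counterpart of score matching [3]. Write $\mathbf{x}_{-i}$ for $\mathbf x$ with its $i$-th entry flipped, $g(u)=1/(1+u)$, and $\hat E$ for the average over $T$ observations. The method minimizes

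$$\hat E\sum_{i=1}^n g^2\!\left(\frac{Q(\mathbf{x};\boldsymbol\theta)}{Q(\mathbf{x}_{-i};\boldsymbol\theta)}\right)=\frac14\hat E\sum_{i=1}^n(x_i-\tanh u_i)^2,\qquad u_i=b_i+\sum_{j\ne i}m_{ij}x_j.\tag{2}$$

(The ratio is oriented as in the derivation in Appendix A of [2].) We call $u_i$ a *local field*.

The consistency theorem in [2] concerns the global minimizer of (2), as do the later analyses of statistical efficiency [4,5]. Since (2) is not convex, the consistency was called local in [2]. On the basis of simulations, it was suggested there that for the model (1) it is in fact global, so that the initial point of the optimization does not matter. We ask whether this is true, and how many observations it takes.

The closest earlier result is due to Mei, Bai and Montanari [6]. For least-squares regression with a sigmoid and $d$ parameters, they showed that the sample objective has a unique local minimum *in a ball of fixed radius* once $T$ is of order $d\log d$. Their argument for the population objective also applies here. If $\hat E$ in (2) is replaced by the expectation under the true parameter $\boldsymbol\theta^*$, the scalar product of the gradient with $\boldsymbol\theta-\boldsymbol\theta^*$ is

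$$\frac12E\sum_i(1-\tanh^2u_i)(\tanh u_i-\tanh u_i^*)(u_i-u_i^*),\tag{3}$$

where $u_i^*$ is the true local field. This is positive for $\boldsymbol\theta\neq\boldsymbol\theta^*$. However, the gradient becomes arbitrarily small far from $\boldsymbol\theta^*$, so uniform convergence cannot transfer this property to a sample on the whole parameter space.

In the negative direction, saturation of the sigmoid is known to produce many local minima for specially designed data sets [7]. Sampling can also create spurious minima when the objective is not smooth [8]. In our problem the objective is analytic, and the data are a random sample from the model itself.

We show that the suggestion in [2] is correct, but only from a sample size of $n^{(1/2+o(1))n^2}$ onwards. Section 2 gives the upper bound. Section 3 gives the matching lower bound, which is the main result. Section 4 identifies the two features of the method that are responsible.

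## 2 Global consistency for large samples

### 2.1 Notation

Let $n\ge2$, and let the observations be independent draws from the distribution $P^*$ given by (1) with parameter $\boldsymbol\theta^*$. Write $u_i=\mathbf a_i(\mathbf x)^T\boldsymbol\theta$. The vector $\mathbf a_i(\mathbf x)\in\mathbb R^d$ does not depend on $x_i$. It has $n$ entries equal to $\pm1$, and the others are zero. We measure the size of the true parameter by

$$\gamma=\max_i\Big(|b_i^*|+\sum_{j}|m^*_{ij}|\Big),\qquad \kappa=\frac1{1+e^{2\gamma}}.\tag{4}$$

Conditionally on any set of other variables, each variable takes each of its values with probability at least $\kappa$.

Put $s(u)=1-\tanh^2u$, and note that $s(u_i^*)\geq 2\kappa$. As observed in [2], the gradient of (2) is that of pseudo-likelihood [9] with additional weights $s(u_i)$. It costs nothing to allow a power of these weights. We therefore fix $0<\alpha\le1$ and study

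$$\tilde J(\boldsymbol\theta)=\hat E\sum_{i=1}^n\phi\big(x_i,\mathbf a_i(\mathbf x)^T\boldsymbol\theta\big),\qquad\phi(y,u)=\frac12\int_0^u(\tanh t-y)\,s(t)^\alpha\,dt.\tag{5}$$

For $\alpha=1$ this equals (2) up to an additive constant.

### 2.2 Uniqueness of the stationary point

The first theorem, proven in Appendix A, establishes global consistency.

**Theorem 1** *Let $T_0=36\,d^2n^d\,2^n\kappa^{-n-2}$. With probability at least $1-T_0/T$, the following statements hold.*

1. *The function $\tilde J$ has exactly one stationary point $\hat{\boldsymbol\theta}$ in $\mathbb R^d$, and this is its global minimizer.*
2. *Gradient descent with a constant step size $0<\mu\le1/(9n^2)$ converges to $\hat{\boldsymbol\theta}$ from every initial point.*

*Moreover, $\hat{\boldsymbol\theta}\to\boldsymbol\theta^*$ in probability as $T\to\infty$.*

The idea is that every stationary point solves a linear least-squares problem with some positive weights. We have no control over these weights, but such solutions obey a bound that does not depend on them [10]. The cost is a determinant bound, which produces the factor $n^d$ in

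$$\log T_0=\tfrac12n^2\log n+O(n\log n+n\gamma).\tag{6}$$

This factor looks like an artifact of the proof. We show next that it is necessary.

## 3 Spurious local minima

### 3.1 The critical sample size

A local minimum is called *spurious* if it is not global. The following theorem is proven in Appendix B.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\epsilon>0$ and $n\ge n_0(\epsilon,\alpha)$, let $\boldsymbol\theta^*$ be arbitrary, and assume that*

$$n^Ce^{C\gamma^2}\le T\le n^{(1/2-\epsilon)n^2}e^{-32\gamma n}.\tag{7}$$

*Then, with probability at least $1-1/n$, the function $\tilde J$ has a local minimum $\boldsymbol\theta'$ with positive definite Hessian such that $\tilde J(\boldsymbol\theta')>\tilde J(\boldsymbol\theta^*)$ and $\|\boldsymbol\theta'-\boldsymbol\theta^*\|_\infty\geq n$.*

Define the critical sample size $T^*$ as the least integer such that, for every $T\ge T^*$, a spurious local minimum exists with probability at most $1/2$.

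**Corollary 1** *For any sequence of true parameters with $\gamma=O(n)$, and in particular for uniformly bounded entries,*

$$T^*=n^{(1/2+o(1))n^2}.\tag{8}$$

Indeed, Theorem 1 gives $T^*\le\lceil2T_0\rceil$, and (6) applies. Conversely, the left end of (7) is $e^{O(n^2)}$ and the right end is $n^{(1/2-\epsilon-o(1))n^2}$, where $\epsilon$ is arbitrarily small. Thus the leading term of $\log T^*$ does not depend on the true parameter.

### 3.2 Construction of the minima

We look for a direction in parameter space along which each local field changes either very slowly or very quickly. The slow fields alone should determine the parameters. Fitting them to the data then moves the estimate along this direction by an amount proportional to the sampling noise. If this is enough to saturate all the fast fields, their terms in (5) become almost constant and cannot pull the estimate back.

Such a direction can be described combinatorially. A *star* in a complete graph is a set of edges with a common endpoint, and the empty set is allowed. For real edge weights $w$, let $w(S)$ be the total weight of a star $S$. Call $S$ *light* if $|w(S)|\le1$, and *heavy* otherwise. We say that $w$ has *gap* $G>1$ if

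1. heavy stars exist, and all of them satisfy $|w(S)|\ge G$;
2. the only edge weighting that sums to zero on all the light stars of $w$ is the zero weighting.

The next theorem is proven in Appendix C.

**Theorem 3** *The complete graph on $N$ vertices has a weighting with gap $G_N=N^{(1/4+o(1))N^2}$.*

The building block is an ill-conditioned 0/1 matrix of Alon and Vu [11], whose construction extends that of Håstad [12]. At one vertex, such a matrix can force one weight to be $N^{(1/4+o(1))N}$ times another. Each edge belongs to two vertices, so about $N$ of these amplifiers can be connected in series.

Ill-conditioning alone does not give a gap, because a signal that grows along the chain passes through all the intermediate magnitudes. The new part of the construction hides this signal from every star. It is added to a periodic sequence of rational numbers whose denominator is too large to be cancelled at a single vertex.

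### 3.3 Example: fair coins

Let $\boldsymbol\theta^*=\mathbf 0$, so that the data are independent fair coin flips. Then spurious minima are present with high probability for each sample size in the range

$$n^C\le T\le n^{(1/2-\epsilon)n^2}.$$

At the upper end, the sample determines each of the $2^n$ probabilities to relative accuracy $n^{-\Omega(n^2)}$. Nevertheless, there is an open set of initial points from which gradient descent converges to a model that predicts some of the flips with near certainty.

These minima are far from $\boldsymbol\theta^*$, so they do not conflict with results on fixed balls such as [6]. We do not claim that a typical initial point leads to one of them. The constants $C$ and $n_0$ have not been optimized.

## 4 Role of the weights and of symmetry

For $\alpha=0$, the function (5) is, up to constants, the negative log-pseudo-likelihood. It is convex and never has spurious minima. Corollary 1 holds for every fixed $0<\alpha\le1$. Hence an arbitrarily weak version of the weighting in ratio matching already produces the full critical sample size.

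The second ingredient is the symmetry of $\mathbf M$. Suppose that each row of $\mathbf M$ is estimated separately, together with its bias, from the corresponding term of (5). The proof in Appendix A then applies to all rows simultaneously with $d$ replaced by $n$. It gives Theorem 1 with

$$T_0=36\,n^{n+2}\,2^n\kappa^{-n-2}.\tag{9}$$

For bounded $\gamma$ this is $n^{(1+o(1))n}$. Imposing the true constraint $m_{ij}=m_{ji}$ thus nearly halves the number of parameters, but raises the critical sample size from at most $n^{(1+o(1))n}$ to $n^{(1/2+o(1))n^2}$.

## 5 Conclusion

We determined when the consistency of ratio matching for the fully visible Boltzmann machine becomes global. For large enough samples there is one stationary point, and gradient descent always finds it. For bounded parameters, the necessary and sufficient sample size is $n^{(1/2+o(1))n^2}$. Any guarantee for local optimization at smaller sample sizes in the range (7) must therefore restrict the parameters or the initial point.

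## A Proof of Theorem 1

We begin with two facts that are also used in Appendix B. With primes denoting derivatives in $u$,

$$\phi'=\tfrac12(\tanh u-y)s^\alpha,\qquad\phi''=s^\alpha\big[\tfrac12s+\alpha(y-\tanh u)\tanh u\big].\tag{A.1}$$

Differentiating once more, we find for $|y|\le1$ that

$$|\phi'|\le s^\alpha,\qquad|\phi''|,\,|\phi'''|\le9s^\alpha,\qquad s^\alpha\le\min\big(1,4e^{-2\alpha|u|}\big).\tag{A.2}$$

Next, the vectors $\mathbf a_i(\boldsymbol\xi)$ span $\mathbb R^d$. Any $d$ of them have an integer determinant, of absolute value at most $n^{d/2}$ by Hadamard's inequality. If $B$ is a basis chosen among them, Cramer's rule therefore gives, for all $i$, $\boldsymbol\xi$ and $\boldsymbol\delta$,

$$|\mathbf a_i(\boldsymbol\xi)^T\boldsymbol\delta|\le X\max_{\mathbf a\in B}|\mathbf a^T\boldsymbol\delta|,\qquad X=d\,n^{d/2}.\tag{A.3}$$

**The gradient.** Let $\hat P$ be the sample distribution, and let $0<\eta\le\kappa/(6X)$. Since $P^*(\boldsymbol\xi)\ge\kappa^n$, Chebyshev's inequality shows that

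$$|\hat P(\boldsymbol\xi)/P^*(\boldsymbol\xi)-1|\le\eta\quad\text{for all }\boldsymbol\xi,\tag{A.4}$$

except with probability at most $2^n\kappa^{-n}/(T\eta^2)$. For the largest allowed $\eta$ this equals $T_0/T$. Assume (A.4).

Index by $\nu$ the pairs $\boldsymbol\xi^+,\boldsymbol\xi^-$ that differ in a single coordinate $i$, where $\xi^\pm_i=\pm1$. Put

$$\mathbf a_\nu=\mathbf a_i(\boldsymbol\xi^+),\qquad\pi_\nu=\hat P(\boldsymbol\xi^+)+\hat P(\boldsymbol\xi^-),\qquad\hat u_\nu=\tfrac12\log\frac{\hat P(\boldsymbol\xi^+)}{\hat P(\boldsymbol\xi^-)}.$$

Then $\sum_\nu\pi_\nu=n$, and the errors $r_\nu=\hat u_\nu-\mathbf a_\nu^T\boldsymbol\theta^*$ satisfy $|r_\nu|\le\operatorname{artanh}\eta\le2\eta$.

As $\phi$ is affine in $y$, we have $\tilde J=\sum_\nu\pi_\nu\phi(\tanh\hat u_\nu,\mathbf a_\nu^T\boldsymbol\theta)$. The mean value theorem for $\tanh$ gives

$$\nabla\tilde J(\boldsymbol\theta)=\sum_\nu D_\nu(\boldsymbol\theta)\,(\mathbf a_\nu^T\boldsymbol\theta-\hat u_\nu)\,\mathbf a_\nu,\qquad0<D_\nu(\boldsymbol\theta)\le\pi_\nu/2.\tag{A.5}$$

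**Uniqueness.** Let $\boldsymbol\theta^*+\boldsymbol\delta$ be stationary. Let $\mathbf A$ have rows $\mathbf a_\nu^T$, and let $\mathbf D$ be the diagonal matrix of the $D_\nu$ at this point. Then $\mathbf A^T\mathbf D\mathbf A\boldsymbol\delta=\mathbf A^T\mathbf D\mathbf r$. As in [10], Cramer's rule and the Cauchy–Binet formula give

$$\boldsymbol\delta=\frac{\sum_B\det\mathbf D_B\,(\det\mathbf A_B)^2\,\mathbf A_B^{-1}\mathbf r_B}{\sum_B\det\mathbf D_B\,(\det\mathbf A_B)^2},$$

where $B$ runs over the bases among the rows. Applying (A.3) to each $\mathbf A_B^{-1}\mathbf r_B$, we see that all stationary points lie in the convex set

$$\{\boldsymbol\theta:\ |\mathbf a_\nu^T(\boldsymbol\theta-\boldsymbol\theta^*)|\le2\eta X\text{ for all }\nu\}.\tag{A.6}$$

On this set, $s(\mathbf a_\nu^T\boldsymbol\theta)\ge2\kappa-2\eta X$ because $|s'|\le1$. Also $|\tanh\hat u_\nu-\tanh\mathbf a_\nu^T\boldsymbol\theta|\le4\eta X$. The bracket in (A.1) is thus at least $\kappa-5\eta X>0$. Hence $\tilde J$ is strictly convex on (A.6), and it has at most one stationary point in $\mathbb R^d$.

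**Convergence.** Let $\Pi_\nu$ be the orthogonal projection on the hyperplane $\mathbf a_\nu^T\boldsymbol\theta=\hat u_\nu$. Aharoni, Duchet and Wajnryb [13] proved that every sequence obtained by successive projections on members of a finite family of hyperplanes in $\mathbb R^d$ is bounded.

It follows that the set $O$ of all points reachable from a given $\boldsymbol\theta_0$ by finitely many projections is bounded. Otherwise, since projections do not increase distances, points of arbitrarily large norm could be reached from every starting point. Concatenating such paths would give an unbounded sequence.

The maps $\Pi_\nu$ are affine, so they preserve the convex hull of $O$. By (A.5), a gradient step sends $\boldsymbol\theta$ to

$$\boldsymbol\theta+\sum_\nu\mu nD_\nu(\boldsymbol\theta)\,(\Pi_\nu\boldsymbol\theta-\boldsymbol\theta).$$

The coefficients sum to at most $\mu n^2/2\le1$. The iterates from $\boldsymbol\theta_0$ therefore stay in that convex hull and are bounded.

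By (A.2), the Hessian has norm at most $9n^2$, so each step decreases $\tilde J$ by at least $\mu\|\nabla\tilde J\|^2/2$. Every limit point of the iterates is thus stationary. Hence the stationary point $\hat{\boldsymbol\theta}$ exists, the iterates converge to it, and $\tilde J(\hat{\boldsymbol\theta})\le\tilde J(\boldsymbol\theta_0)$ for every $\boldsymbol\theta_0$. Consistency follows from (A.6), since $\eta$ can be arbitrarily small. ∎

## B Proof of Theorem 2

We place a weighting from Theorem 3 on the first $N$ variables, where $N$ will depend on $T$.

**Lemma 1** *Let $N_0(\alpha)\le N\le n$, and let $w$ be a weighting of the complete graph on $\{1,\dots,N\}$ with gap $G$. Put $K=n\kappa^{-N}$. If*

$$K^{30}\le T\le G^2K^{-16},\tag{B.1}$$

*then the conclusion of Theorem 2 holds.*

We prove the lemma in five steps. Constants and factors of $n$ are absorbed into powers of $K$ by means of $K\ge2^Nn$.

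**Step 1: light and heavy terms.** For $i\le N$, let $S_i(\boldsymbol\xi)$ be the star formed by the edges $\{i,j\}$ with $j\le N$, $j\neq i$ and $\xi_j=1$. Call the pair $(i,\boldsymbol\xi)$, and also the vector $\mathbf a_i(\boldsymbol\xi)$, *heavy* if $i\le N$ and $S_i(\boldsymbol\xi)$ is heavy. Call it *light* otherwise. The indicator $I_i(\boldsymbol\xi)$ of being light does not depend on $\xi_i$.

Group the heavy pairs into *classes* according to $i$ and $S_i(\boldsymbol\xi)$. The number of classes is between $1$ and $N2^{N-1}\le K/2$.

The light vectors span $\mathbb R^d$. To see this, suppose that all light fields vanish for some parameter $(\mathbf M,\mathbf b)$. Then the rows and biases with $i>N$ are zero, and so are the corresponding columns. For $i\le N$, the empty star gives $b_i=\sum_jm_{ij}$. The field of $(i,\boldsymbol\xi)$ is then twice the sum of the $m_{ij}$ over $S_i(\boldsymbol\xi)$. By the second condition in the definition of a gap, the parameter is zero.

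We can therefore define a Euclidean norm by

$$\|\boldsymbol\delta\|^2=\frac12E\sum_iI_i(\mathbf x)\,s(u_i^*)^{1+\alpha}\,(\mathbf a_i(\mathbf x)^T\boldsymbol\delta)^2.\tag{B.2}$$

From now on, parameters are expressed in an orthonormal basis for this norm, and the $\mathbf a_i(\boldsymbol\xi)$ in the dual basis. The fields are unchanged. We claim that

$$\|\mathbf a\|\le K\ \text{ for light }\mathbf a,\qquad G/\sqrt n\le\|\mathbf a\|\le KX\ \text{ for heavy }\mathbf a.\tag{B.3}$$

Let $(i,\boldsymbol\xi)$ be light, and put $f(\mathbf x)=\mathbf a_i(\mathbf x)^T\boldsymbol\delta$. Let $F$ be the event that $x_j=\xi_j$ for all $j\le N$ other than $i$, and put $\sigma^2=E[f^2\mid F]$. Since $P^*(F)\ge\kappa^N$ and $I_i=1$ on $F$, we have $\|\boldsymbol\delta\|^2\ge2\kappa^{N+2}\sigma^2$.

For $j>N$, the variance of $x_j$ given all other variables is at least $2\kappa$. The coefficient of $x_j$ in $f$ is thus at most $\sigma/\sqrt{2\kappa}$ in absolute value. Moreover, $|f|\le\sigma$ at some point of $F$. Consequently

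$$|f(\boldsymbol\xi)|\le2n\sigma/\sqrt{2\kappa}\le n\kappa^{-(N+3)/2}\|\boldsymbol\delta\|\le K\|\boldsymbol\delta\|.$$

This is the bound for light vectors. The upper bound for heavy vectors follows from (A.3) with a light basis.

For the lower bound, let $\boldsymbol\omega$ be the parameter with $m_{ij}=w(\{i,j\})/2$ for distinct $i,j\le N$, with all other $m_{ij}$ zero, and with $b_i=\sum_jm_{ij}$. Its field at $(i,\boldsymbol\xi)$ is $w(S_i(\boldsymbol\xi))$ for $i\le N$, and zero for $i>N$. Hence $\|\boldsymbol\omega\|\le\sqrt n$, while $|\mathbf a^T\boldsymbol\omega|\ge G$ for heavy $\mathbf a$. This proves (B.3). Applying (A.3) to $\boldsymbol\omega$ also gives $G\le X$, and so $T\le X^2$.

**Step 2: noise is present in every direction.** Write $\tilde J(\boldsymbol\theta^*+\boldsymbol\delta)=J_0(\boldsymbol\delta)+J_1(\boldsymbol\delta)$, where $J_0$ contains the light terms of (5) and $J_1$ the heavy ones. Then

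$$\mathbf r:=\nabla J_0(\mathbf 0)=\hat E\,\mathbf Y,\qquad\mathbf Y=\sum_iI_i(\mathbf x)\,\phi'(x_i,u_i^*)\,\mathbf a_i(\mathbf x).$$

The conditional mean of $x_i$ given the other variables is $\tanh u_i^*$. By (A.1), it follows that $E\mathbf Y=\mathbf 0$ and $E\nabla^2J_0(\mathbf 0)=\mathbf I$. Also $\|\mathbf Y\|\le nK\le K^2$.

The terms of $\mathbf Y$ are correlated, so we must rule out cancellation. Fix a unit vector $\mathbf v$. Form a graph on $\{-1,+1\}^n$ by joining $\boldsymbol\xi$ to $\boldsymbol\xi_{-i}$ whenever $(i,\boldsymbol\xi)$ is light. Lightness depends only on the first $N$ coordinates, and flips of the other coordinates are always light. Each component therefore has diameter at most $2^N+n$. Choose a base point in each component, and put

$$h(\boldsymbol\xi)=\log Q(\boldsymbol\xi;\mathbf v)-\log Q(\boldsymbol\xi^0;\mathbf v),$$

where $\boldsymbol\xi^0$ is the base point of the component of $\boldsymbol\xi$.

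For a light pair, $h(\boldsymbol\xi)-h(\boldsymbol\xi_{-i})=2\xi_i\mathbf a_i(\boldsymbol\xi)^T\mathbf v$. This has two consequences. First, $|h|\le2K(2^N+n)\le K^2$. Second, when $I_i=1$,

$$E\big[\phi'(x_i,u_i^*)\,h(\mathbf x)\mid x_j,\ j\ne i\big]=-\tfrac12s(u_i^*)^{1+\alpha}\,\mathbf a_i(\mathbf x)^T\mathbf v.$$

By (B.2), we obtain $E[h\,\mathbf v^T\mathbf Y]=-\|\mathbf v\|^2=-1$. The Cauchy–Schwarz inequality now shows that $\mathbf v^T\mathbf Y$ has standard deviation at least $K^{-2}$.

By the Berry–Esseen theorem, the distribution function of the standardized $\mathbf v^T\mathbf r$ is within $K^4/\sqrt T$ of the standard normal one. With $\rho=1/(2K^4\sqrt T)$, this gives

$$\Pr\big(|\mathbf v^T\mathbf r|<2\rho\big)\le K^{-2}+2K^4/\sqrt T\le2K^{-2}.\tag{B.4}$$

**Step 3: an event of high probability.** Choose one representative vector in each heavy class. By (B.4) and a union bound, except with probability $1/K$,

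$$|\mathbf a^T\mathbf r|\ge2\rho\|\mathbf a\|\quad\text{for all representatives }\mathbf a.\tag{B.5}$$

The matrix $\nabla^2J_0(\mathbf 0)$ is an average of $T$ independent matrices of Frobenius norm at most $9nK^2\le K^3$. By Chebyshev's inequality, except with probability $2K^{-2}$,

$$\|\mathbf r\|\le K^3/\sqrt T,\qquad\|\nabla^2J_0(\mathbf 0)-\mathbf I\|\le K^4/\sqrt T.\tag{B.6}$$

For a heavy class $c$ with index $i$, and for either sign, put

$$V_c^\pm=\mathbf 1\{(i,\mathbf x)\in c\}\,\big[\phi(x_i,\pm\infty)-\phi(x_i,u_i^*)\big].$$

By (A.2), $|V_c^\pm|\le4/\alpha\le K$. Since $s^\alpha\ge s$, the conditional mean of the bracket given the variables other than $x_i$ is

$$\frac12\int_{u_i^*}^{\pm\infty}(\tanh t-\tanh u_i^*)\,s(t)^\alpha\,dt\ \ge\ \frac14(1-|\tanh u_i^*|)^2\ \ge\ \kappa^2.$$

Thus $EV_c^\pm\ge\kappa^{N+1}\ge2K^{-2}$. By Chebyshev's inequality and a union bound, except with probability $K^7/T\le K^{-2}$,

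$$\hat E\,V_c^\pm\ge K^{-2}\quad\text{for all classes and both signs.}\tag{B.7}$$

The total exceptional probability is at most $2/K\le1/n$. Assume (B.5)–(B.7) from now on.

**Step 4: the local minimum.** Let $\mathcal B$ be the closed ball of radius $\rho$ around $-\mathbf r$, and let $\boldsymbol\delta\in\mathcal B$. Then $\|\boldsymbol\delta\|\le2K^3/\sqrt T$, so $|\mathbf a^T\boldsymbol\delta|\le1/2$ for every light $\mathbf a$. For a heavy representative, (B.5), (B.3) and (B.1) give

$$|\mathbf a^T\boldsymbol\delta|\ge\rho\|\mathbf a\|\ge\rho G/\sqrt n\ge2K^3.\tag{B.8}$$

The difference of two vectors in one class is also a difference of two light vectors, as is seen by setting the first $N$ coordinates to $-1$ in both. The values $\mathbf a^T\boldsymbol\delta$ within a class therefore differ by at most $1$. As $\gamma\le K$, all heavy fields at $\boldsymbol\theta^*+\boldsymbol\delta$ have absolute value at least $K^3$, with a common sign within each class.

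By (A.2) and (B.3), we get on $\mathcal B$

$$\|\nabla J_1\|,\ \|\nabla^2J_1\|\ \le\ 36\,nK^2X^2e^{-2\alpha K^3}\ \le\ X^{-2}\ \le\ 1/T.\tag{B.9}$$

The middle inequality holds for $N\ge N_0(\alpha)$, because $\log X\le n^3\le8^{-N}K^3$.

The third derivative of $J_0$ has norm at most $9nK^3\le K^4$. With (B.6), this gives $\|\nabla^2J_0-\mathbf I\|\le3K^7/\sqrt T$ on the ball of radius $2K^3/\sqrt T$ around the origin. Hence, for $\boldsymbol\delta\in\mathcal B$,

$$\|\nabla(J_0+J_1)(\boldsymbol\delta)-(\boldsymbol\delta+\mathbf r)\|\le7K^{10}/T<\rho,$$

where we used $T\ge K^{30}$. The gradient thus points outwards on the boundary of $\mathcal B$, and the minimum over $\mathcal B$ is attained at an interior point $\boldsymbol\delta'$. The Hessian there is within $3K^7/\sqrt T+1/T<1$ of $\mathbf I$, so it is positive definite.

**Step 5: the minimum is spurious.** Since $|\phi'|\le1$,

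$$J_0(\boldsymbol\delta')-J_0(\mathbf 0)\ge-nK\|\boldsymbol\delta'\|\ge-2K^{-10}.$$

Replacing each heavy field by the infinite value of the same sign changes $J_1(\boldsymbol\delta')$ by at most $(2n/\alpha)e^{-2\alpha K^3}\le1/T$. So (B.7) gives

$$J_1(\boldsymbol\delta')-J_1(\mathbf 0)\ge K^{-2}-1/T.$$

The sum of the two lower bounds is positive. Thus $\boldsymbol\theta'=\boldsymbol\theta^*+\boldsymbol\delta'$ satisfies $\tilde J(\boldsymbol\theta')>\tilde J(\boldsymbol\theta^*)$.

Finally, a local field is a signed sum of $n$ of the original parameters. By (B.8), one of them differs from its true value by at least $2K^3/n\ge n$. This proves Lemma 1.

**Choice of $N$.** Put $\beta=\log(1/\kappa)\le2\gamma+1$ and $K_N=ne^{\beta N}$, and let $N_1=\lceil76\beta+9\sqrt{\log n}\,\rceil$. Then $\log K_{N_1}=O(\log n+\gamma^2)$. For a suitable absolute constant $C$, the lower bound in (7) therefore implies $T\ge K_{N_1}^{30}$.

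Let $N$ be the largest integer not exceeding $n$ for which $K_N^{30}\le T$. Then $N\ge\min(n,N_1)$. For large $n$ we thus have $N\ge N_0(\alpha)$ and, by Theorem 3, $\log G_N\ge N^2$. It remains to check the upper bound in (B.1).

If $N<n$, then $N\ge N_1$, so $38\log K_N=38\log n+38\beta N\le N^2$. Hence

$$T<K_{N+1}^{30}\le K_N^{60}\le G_N^2K_N^{-16}.$$

If $N=n$, then Theorem 3 gives $G_n^2K_n^{-16}\ge n^{(1/2-\epsilon)n^2}e^{-32\gamma n}\ge T$ for large $n$. Lemma 1 applies in both cases. ∎

## C Proof of Theorem 3

We use the following theorem of Alon and Vu [11]: the largest possible absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.

**Parameters.** Let $N$ be large, and put

$$\lambda=\lceil\log_2(10N)\rceil,\qquad\Lambda=2^\lambda,\qquad L=N-4\lambda-7,\qquad k=\lceil L/2\rceil-3.$$

Take an extremal $k\times k$ matrix $\mathbf H$ in the theorem of Alon and Vu. Permute its rows and columns so that the entry of $\mathbf H^{-1}$ of largest absolute value is in position $(1,1)$, and call this entry $q$.

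Let $\mathbf v=\mathbf H^{-1}\mathbf e_1$ and $\Delta=|\det\mathbf H|$. Then $v_1=q$, all $|v_r|\le|q|$, and $\Delta\mathbf v$ is an integer vector. Up to sign, $\Delta q$ is a cofactor of $\mathbf H$, so $\Delta|q|\le k^{k/2}$ by Hadamard's inequality. Therefore $\Delta\le k^{o(k)}$, and for large $N$,

$$|q|\ge8N\Delta.\tag{C.1}$$

Let $p_1,p_2,\dots$ be the periodic sequence $1,0,-1,0,1,0,-1,0,\dots$. Define $z_j=0$ for $j>L$, and

$$z_j=(p_j+z_{j+1})/q,\qquad j=L,L-1,\dots,1.\tag{C.2}$$

Then $|z_j|\le2/|q|$ for all $j$, and $|z_j|\ge1/(2|q|)$ for odd $j\le L$. Since $z_1=\sum_{t=1}^Lp_tq^{-t}$ and $z_3=-\sum_{t=1}^{L-2}p_tq^{-t}$, we have

$$\zeta:=z_1+z_3=p_{L-1}q^{1-L}+p_Lq^{-L},\qquad0<|\zeta|\le|q|^{1-L}.\tag{C.3}$$

**The weighting.** Take *main* vertices $0,1,\dots,L$ and $4\lambda+6$ *auxiliary* vertices. There are four kinds of edges.

1. The *links* are $\ell_1=\{3,1\}$ and $\ell_j=\{j-1,j\}$ for $2\le j\le L$. We set $w(\ell_j)=z_j$.

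2. For $1\le j\le L$ and $1\le r\le k$, the *amplifier edge* $f_{jr}$ joins $j$ to $j+r+2$, taken modulo $L$ in $\{1,\dots,L\}$. We call $j$ its owner and set
$$w(f_{jr})=\Lambda^j-v_rz_j.$$
Because $3\le r+2<L/2$, these edges are distinct from each other and from the links.

3. The *table edges* join the main vertices to the auxiliary ones. At the main vertex $j$, their $4\lambda+6$ weights are $+1$, $-1$, and two copies of each of the numbers $\pm2^t\Lambda^j$ with $0\le t\le\lambda$. We assign them successively for $j=0,1,\dots,L$, subject to two requirements for each $j<L$. Some auxiliary vertex receives $+1$ from $j$ and $-1$ from $j+1$. Another receives $\Lambda^{j+1}$ from $j$ and $-\Lambda^{j+1}$ from $j+1$.

4. All remaining edges have weight zero.

**Weights of stars.** We show that every star $S$ satisfies

$$w(S)\in\{0,\zeta\}\quad\text{or}\quad|w(S)|\ge|q|^{-5}.\tag{C.4}$$

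If the centre of $S$ is $0$ or an auxiliary vertex, then $w(S)$ is an integer and (C.4) holds. So let the centre be $j\in\{1,\dots,L\}$.

*Case 1: $S$ contains an amplifier edge owned by another vertex.* Let $W$ be the set of these other owners. Each $i\in W$ contributes exactly one edge, and $|i-j|\ge3$. We can write

$$w(S)=\sum_{i\in W}\Lambda^i+c\Lambda^j+R,$$

where $c$ is an integer with $|c|\le k+4\Lambda\le5\Lambda$. The remainder $R$ collects the links, the table weights $\pm1$ and the terms $-v_rz_i$, so $|R|\le2N$.

If $\max W>j$, the first two terms sum to at least $(\Lambda^3-5\Lambda)\Lambda^j\ge\Lambda$. Otherwise $\Lambda\le\sum_{i\in W}\Lambda^i\le\Lambda^j/2$, and this sum is at distance at least $\Lambda$ from every multiple of $\Lambda^j$. In both cases $|w(S)|\ge\Lambda-2N\ge1$.

*Case 2: all amplifier edges of $S$ are owned by $j$.* The links at $j$ are $\ell_j$, then $\ell_{j+1}$ if $j<L$, and also $\ell_1$ if $j=3$. Substitute $z_{j+1}=qz_j-p_j$, and substitute $z_1=\zeta-z_3$ if $j=3$. Then $w(S)$ equals $y$ or $y+\zeta$, where

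$$y=A+Bz_j,\qquad A\in\mathbb Z,\qquad\Delta B\in\mathbb Z,\qquad|B|\le N|q|.$$

By (C.3), it suffices to show that $y=0$ or $|y|\ge|q|^{-4}$.

Suppose that $j$ is even. Then $z_j=z_{j+1}/q$, so $|Bz_j|\le2N/|q|\le1/4$. If $A\ne0$, then $|y|\ge3/4$. If $A=0$, then $y$ is zero or at least $1/(2\Delta q^2)$ in absolute value.

Suppose that $j$ is odd. Then

$$y=(A+Bp_j/q)+Bz_{j+2}/q^2.$$

The first term is an integer multiple of $1/(\Delta q)$. By (C.1), the second has absolute value at most $2N/q^2\le1/(4\Delta|q|)$. If the first term is non-zero, then $|y|\ge1/(2\Delta|q|)$. If it vanishes, then $y$ is zero or at least $1/(2\Delta|q|^3)$ in absolute value.

By (C.1), all these lower bounds are at least $|q|^{-4}$. This proves (C.4).

**The small stars determine the weighting.** Let $w'$ be a weighting that sums to zero on every star with $w(S)\in\{0,\zeta\}$. We show that $w'=0$.

Consider the stars of table edges with weights $\{y,-y\}$ or $\{y,y,-2y\}$. Those centred at $0$ force $w'=cw$ on the table edges at $0$, for some constant $c$. For each $j<L$, the two prescribed auxiliary vertices carry this relation from $j$ to edges of weights $-1$ and $-\Lambda^{j+1}$ at $j+1$. The stars centred at $j+1$ then extend it to all table edges there.

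Thus $w''=w'-cw$ vanishes on all table edges. It also sums to zero on every star with $w(S)=0$, and in particular it vanishes on the edges of the fourth kind.

Fix $1\le j\le L$. For each row $t$ of $\mathbf H$, form the star at $j$ consisting of

- the edges $f_{jr}$ with $H_{tr}=1$,
- the link $\ell_j$ if $t=1$, and
- table edges of total weight $-\Lambda^j\sum_rH_{tr}$, which exist by binary expansion.

Since $\mathbf H\mathbf v=\mathbf e_1$, these stars have $w(S)=0$. The corresponding equations for $w''$ and the invertibility of $\mathbf H$ give

$$w''(f_{jr})=-v_r\,w''(\ell_j).\tag{C.5}$$

Next, form the star at $j$ consisting of $f_{j1}$, the link $\ell_{j+1}$ if $j<L$, and table edges of total weight $p_j-\Lambda^j$. It has $w(S)=0$ by (C.2). Together with (C.5), this gives

$$q\,w''(\ell_j)=w''(\ell_{j+1})\quad(j<L),\qquad q\,w''(\ell_L)=0.$$

So $w''$ vanishes on all links, and by (C.5) on all amplifier edges. Hence $w'=cw$ everywhere. Finally, $\{\ell_1,\ell_3\}$ is a star at vertex $3$ of weight $\zeta\ne0$, which forces $c=0$.

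**The gap.** By (C.4), the light stars of $w/|\zeta|$ are exactly those with $w(S)\in\{0,\zeta\}$. Any single table edge is a heavy star. By (C.3) and (C.4), the weighting $w/|\zeta|$ therefore has gap $|q|^{L-6}$. Since $L=(1+o(1))N$ and $k=(1/2+o(1))N$, this gap is $N^{(1/4+o(1))N^2}$. ∎
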